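# The price of ties in load balancing through price incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bilevel model of Akian, Bouhtou, Eytard and Gaubert, discounts can induce any attainable traffic in a mobile network, provided that the operator chooses the response of every indifferent customer. We determine how much of this result survives when each customer picks an optimal response uniformly at random, the traffic being measured by its mean. If every customer has at most $d$ admissible time slots, the peak load under the best discounts can be $H_d=1+\frac12+\dots+\frac1d$ times the optimum, and is never larger. For a quadratic congestion cost, with capacities allowed to differ, the worst-case factor is exactly $1+\frac13+\dots+\frac1{2d-1}$. We find the exact factor for every power cost, and a sharp bound valid simultaneously for all concave satisfaction functions of the relative load. The bounds for the peak and for power costs also hold for customers with arbitrary preferences over at most $d$ consumption vectors of equal size. For these customers, we achieve the factor $H_d$ in polynomial time, and we show that approximating the best peak load within any smaller factor is NP-hard, for every $d\ge2$.

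## 1 Introduction

A mobile operator can relieve congestion by offering discounts that depend on time and place. Akian, Bouhtou, Eytard and Gaubert [1] model this as a bilevel program: the operator announces discounts, and each customer puts her requests in the time slots that suit her best. Their decomposition theorem shows that discounts are as powerful as central control. With one contract and one application, every traffic vector that the customers could produce is induced by some discounts, and the best one is found in polynomial time.

This theorem is optimistic: when a customer has several optimal responses, the operator selects one. The convention matters, because two customers with the same data can be sent to different cells only by making them indifferent. Such ties are natural in the experiments of [1], where preferences take only the values $0$, $1$ and $-\infty$. One would like to improve the theorem so that customers need no instructions.

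Ties have been studied in several neighbouring settings. Hsu et al. [6] show that random tie-breaking at Walrasian prices can create an over-demand linear in the number of buyers, and they avoid this by assuming generic valuations. Tan, Teng and Zhao [14] measure the welfare lost in a sequential sale when buyers break ties. Teng and Wang [15] draw a new price vector for each buyer, and Jacquet et al. [7] regularize the response of the customers. In routing, Fortz and Thorup [2] show that equal splitting at every node can lose a factor linear in the size of the network. We know of no earlier sharp bound for a single, freely chosen price vector under uniform tie-breaking.

Here, we assume that an indifferent customer chooses uniformly among her optimal responses, and we evaluate the mean traffic. We first construct networks in which every discount vector is far from the optimum of [1]. If customers have $d$ admissible slots, the peak load is multiplied by $H_d$, even with identical cells. With unequal capacities, the congestion cost of degree $p>1$ is multiplied by

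$$G_p(d)=\Big(\sum_{j=1}^d\big(j^p-(j-1)^p\big)^{-1/(p-1)}\Big)^{p-1}.$$

For a day of 24 slots, $H_{24}\approx3.78$ and $G_2(24)\approx2.57$. We then prove that no network is worse, whatever the number of cells, the trajectories and the preferences.

The same constants hold for customers who choose among at most $d$ arbitrary consumption vectors of equal size, for instance sessions made of consecutive slots. The proof deforms the tropical polynomial of each customer, so that a tie appears in the solution only when the target traffic can afford an equal split. For these customers, $H_d$ is also the exact threshold of polynomial time approximation of the peak load, unless P = NP.

One ingredient comes from cost sharing. For single requests and zero preferences, the traffic on the most discounted cells is the Shapley value of a coverage function. In this case, the upper bound $H_d$ can be derived from the mechanism of Moulin and Shenker [9] and the summability argument of Roughgarden and Sundararajan [13]. Section 5 extends this idea, with a variant of the potential of Hart and Mas-Colell [5].

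Section 2 introduces the model, and Section 3 gives the lower bounds. Sections 4 and 5 prove the matching upper bounds, first for arbitrary menus and then for the customers of [1]. Section 6 deals with complexity.

## 2 A bilevel model with uniform tie-breaking

We follow the abstract notation of [1, Section 3], with one contract and one application. A *cell* $i\in[n]$ is a pair formed by one of $T$ time slots and a location. It has a capacity $C_i>0$ and receives a discount $y_i\ge0$. Customer $k\in[K]$ has a nonempty set $F_k\subset\{0,1\}^n$ of consumption vectors, all with the same number $R_k\geq 1$ of ones, and a utility $v_k:F_k\to\mathbb R$. We put $w_k(u,y)=v_k(u)+\langle y,u\rangle$.

**Problem 1 (Low-level, customers).** Customer $k$ draws her consumption uniformly, and independently of the others, from
$$U_k(y)=\arg\max_{u\in F_k}w_k(u,y).$$

We consider two kinds of instances.

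- In a *hypersimplex instance of width $d$*, the set $F_k$ consists of all choices of $R_k$ cells in a set $A_k$ with $|A_k|\le d$, and $v_k(u)=\langle\rho_k,u\rangle$. This is the model of [1], with $d\le T$.
- In a *menu instance of width $d$*, we have $|F_k|\le d$, and $F_k$ and $v_k$ are otherwise arbitrary.

A hypersimplex instance with single requests is of both kinds. Any instance on abstract cells can be realized by a common trajectory that visits location $i$ at time $i$.

The mean traffic is
$$\bar N(y)=\sum_k\frac1{|U_k(y)|}\sum_{u\in U_k(y)}u .$$
It belongs to $\Delta=\sum_k\operatorname{conv}F_k$. For hypersimplex instances, the traffic vectors available to the optimistic operator are exactly the integer points of $\Delta$ [1, Section 3.2].

We call $\psi:\mathbb R_+\to\mathbb R_+$ *admissible* if it is nondecreasing and $t\mapsto t\psi(t)$ is convex. Every convex nondecreasing $\psi\geq0$ is admissible. We measure congestion by
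$$\Phi_\infty(N)=\max_i\frac{N_i}{C_i}\qquad\text{or}\qquad\Phi_\psi(N)=\sum_iN_i\,\psi\Big(\frac{N_i}{C_i}\Big),$$
and write $\Phi_p$ when $\psi(t)=t^{p-1}$, with $1<p<\infty$. For the satisfaction functions $s_i(x)=1-\psi(x/C_i)$, the objective of [1] equals $\sum_kR_k-\Phi_\psi(N)$. We do not impose the constraints $N_i\le C_i$ of [1]: their violation is what $\Phi_\infty$ measures.

**Problem 2 (High-level, provider).** Minimize $\Phi(\bar N(y))$ over $y\in\mathbb R_+^n$, where $\Phi$ is one of these measures.

Our lower bounds also apply to the expected congestion, by Jensen's inequality. Conversely, each realized load is a sum of independent Bernoulli variables. With high probability, it exceeds its mean $\bar N_i$ by at most $O(\sqrt{\bar N_i\log n}+\log n)$.

We collect three standard facts. The tropical polynomial of customer $k$ is $P_k(y)=\max_{u\in F_k}w_k(u,y)$.

**Lemma 1.**

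1. Adding a constant to all the discounts does not change $U_k(y)$. We may therefore allow $y\in\mathbb R^n$.
2. For $z\in\mathbb R^n$ and small $\delta>0$, we have $U_k(y+\delta z)=\arg\max_{u\in U_k(y)}\langle z,u\rangle$.
3. If $N\in\Delta$, then $y\mapsto\sum_kP_k(y)-\langle y,N\rangle$ has a minimizer $y^0$, and $N=\sum_kx_k$ for some $x_k\in\operatorname{conv}U_k(y^0)$.

*Proof.* The first assertion holds because all vectors of $F_k$ have the same sum, and the second because $F_k$ is finite. The function in the third is polyhedral, and it is bounded below by $\sum_k\min v_k$. It thus attains its minimum, where $N\in\sum_k\partial P_k(y^0)=\sum_k\operatorname{conv}U_k(y^0)$. ∎

A *weight sequence* is a sequence $a_1>\dots>a_d>0$ with sum one. We shall use
$$a_j^{(\infty)}=\frac1{jH_d},\qquad a_j^{(p)}=\Big(G_p(d)\big(j^p-(j-1)^p\big)\Big)^{-1/(p-1)} .$$
A telescoping sum gives
$$\sum_{j=1}^m\big(a_j^{(p)}\big)^{1-p}=G_p(d)\,m^p\qquad(1\le m\le d).\tag{1}$$
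Given $a$ and $\psi$, we put
$$g_m(t)=\frac1m\sum_{j=1}^m\psi\Big(\frac t{m\,a_j}\Big).\tag{2}$$

## 3 Two networks in which ties are costly

Both networks belong to the model of [1], with $T=d$, $R_k=1$ and $\rho_k=0$.

**Proposition 1.** For every $d\ge2$, there is such an instance, with equal capacities and pairwise distinct trajectories, in which some integer $N\in\Delta$ satisfies $\Phi_\infty(N)=1$, whereas $\Phi_\infty(\bar N(y))\ge H_d$ for all $y$.

*Proof.* Let $\Lambda=(d!)^2H_d$, an integer divisible by every $j\le d$. At time $j$, we use $\Lambda/j$ locations. We create one customer for each trajectory through these cells, so $K=\Lambda^d/d!$, and each cell used at time $j$ is visited by $Kj/\Lambda$ customers. All capacities equal the integer $C=K/(\Lambda H_d)$. If each customer puts the fraction $1/(jH_d)$ of her request at time $j$, every used cell has load $C$. This gives $N$.

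Now fix $y$. Among the used cells with the largest discount, let $i$ be one whose time $m$ is latest. Every customer visiting $i$ has at most $m$ optimal responses, and $i$ is one of them. Hence $\bar N_i(y)\ge(Km/\Lambda)/m=H_dC$. ∎

**Proposition 2.** Let $a$ be a weight sequence, $\psi$ an admissible function and $t>0$. Suppose that $K$ customers share $d$ cells of capacities $C_j=Ka_j/t$. Then $Ka$ minimizes $\Phi_\psi$ on $\Delta$, with value $K\psi(t)$, and
$$\min_y\Phi_\psi(\bar N(y))=K\min_{m\le d}g_m(t).$$
The minimum of $\Phi_\psi$ on the integer points of $\Delta$ is $K(\psi(t)+o(1))$ as $K\to\infty$.

*Proof.* The first assertion is Jensen's inequality, and the last follows by rounding $Ka$. Under any $y$, the customers split equally over the set $S$ of cells with the largest discount, and every nonempty $S$ can occur. If $|S|=m$, the cost is $\frac Km\sum_{j\in S}\psi(t/(ma_j))$. This is smallest for $S=[m]$. ∎

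For $a=a^{(p)}$ and $\psi(t)=t^{p-1}$, identity (1) gives $g_m(t)=G_p(d)\psi(t)$ for every $m$. Thus all discounts lose a factor of at least $G_p(d)$. For $a=a^{(\infty)}$ and any admissible $\psi$, monotonicity gives
$$g_m(t)=\frac1m\sum_{j=1}^m\psi\Big(H_d\,t\,\frac jm\Big)\ge\int_0^1\psi(H_d\,t\,s)\,ds.\tag{3}$$

## 4 A deformation approach for menu instances

### 4.1 A deformed tropical polynomial

Fix a menu instance of width $d$ and a weight sequence $a$. We imagine that each customer is cut into $d$ pieces of sizes $a_1,\dots,a_d$. Every consumption vector may host one piece for free, and the other pieces pay a fine.

Formally, a *placement* is a map $\sigma:[d]\to F_k$ together with a set $J\subset[d]$ on which $\sigma$ is injective. The *score* of piece $j$ is $w_k(\sigma(j),y)-\mathbf 1(j\notin J)$. We define
$$Q_k(y)=\max_{(\sigma,J)}\ \sum_{j=1}^da_j\big(w_k(\sigma(j),y)-\mathbf 1(j\notin J)\big).$$
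This is a tropical polynomial with real exponents. Taking $J=\emptyset$ and putting all the pieces on a best response shows that
$$P_k-1\le Q_k\le P_k.\tag{4}$$

**Example 1.** For two cells, one request, zero utilities and $a=(\frac23,\frac13)$, we have $P(y)=\max(y_1,y_2)$ and
$$Q(y)=\max\big(y_1-\tfrac13,\ \tfrac23y_1+\tfrac13y_2,\ \tfrac13y_1+\tfrac23y_2,\ y_2-\tfrac13\big).$$
Consider a target $N=(t,1-t)$ with $0<t<1$. Minimizing $P(y)-\langle y,N\rangle$ always creates a tie, which overloads the second cell badly if $t$ is close to one. Minimizing $Q(y)-\langle y,N\rangle$ creates a tie for $\frac13<t<\frac23$, but gives $y_1=y_2+1$ for $t>\frac23$.

**Lemma 2.** Let $m=|U_k(y)|$. If $(\sigma,J)$ attains $Q_k(y)$, then $\sigma(1),\dots,\sigma(m)$ is an enumeration of $U_k(y)$.

*Proof.* Every score is at most $P_k(y)$, with equality exactly when $j\in J$ and $\sigma(j)\in U_k(y)$. Suppose that some $u\in U_k(y)$ is not in $\sigma(J)$. Then fewer than $m\le d$ pieces have score $P_k(y)$. We can move another piece to $u$ and include it in $J$, which increases the value. Hence exactly $m$ pieces have score $P_k(y)$, one on each element of $U_k(y)$.

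The scores are nonincreasing in $j$, since otherwise exchanging two pieces would increase the value. So these $m$ pieces are the first ones. ∎

**Lemma 3.** For every $N\in\Delta$, there exist $y$ and probability distributions $\pi_k$ on $F_k$ such that

1. $N=\sum_k\sum_{u\in F_k}\pi_k(u)\,u$;
2. with $m_k=|U_k(y)|$, the vector $(\pi_k(u))_{u\in U_k(y)}$ is coordinatewise at least a convex combination of permutations of $(a_1,\dots,a_{m_k})$.

For rational data, $y$ can be computed in polynomial time.

*Proof.* By (4) and Lemma 1, the polyhedral function $\sum_kQ_k(y)-\langle y,N\rangle$ is bounded below. At a minimizer $y$, we have $N\in\sum_k\partial Q_k(y)$ [12, Th. 23.8]. The set $\partial Q_k(y)$ is the convex hull of the vectors $\sum_ja_j\sigma(j)$, where $(\sigma,J)$ attains $Q_k(y)$.

Each such placement defines a distribution on $F_k$, by putting mass $a_j$ on $\sigma(j)$. Let $\pi_k$ be the corresponding mixture of these distributions. Assertion 1 holds by construction, and assertion 2 follows from Lemma 2.

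Finally, $Q_k(y)$ is the value of an assignment problem. By duality, it is the minimum of $\sum_j\xi_j+\sum_u\eta_u$ subject to
$$\eta_u\ge0,\qquad\xi_j+\eta_u\ge a_jw_k(u,y),\qquad\xi_j\ge a_j(w_k(u,y)-1)\qquad(j\in[d],\ u\in F_k).$$
These constraints are linear in $(y,\xi,\eta)$, so $y$ is obtained from one linear program of polynomial size. ∎

### 4.2 Approximate decomposition theorem

**Theorem 1.** Consider a menu instance of width $d$.

1. For every $N\in\Delta$, there is $y\ge0$ such that $\bar N(y)\le H_dN$ coordinatewise. For rational data, $y$ can be computed in polynomial time.
2. For every $1<p<\infty$, there is $y\ge0$ such that $\Phi_p(\bar N(y))\le G_p(d)\min_\Delta\Phi_p$.

Neither constant can be decreased.

*Proof.* Apply Lemma 3 with $a=a^{(\infty)}$. For $u\in U_k(y)$, we get $\pi_k(u)\ge a_{m_k}=1/(m_kH_d)$. Therefore
$$\bar N(y)=\sum_k\sum_{u\in U_k(y)}\frac u{m_k}\le H_d\sum_k\sum_{u\in F_k}\pi_k(u)u=H_dN .$$

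For the second assertion, let $N$ minimize $\Phi_p$ on $\Delta$, and apply Lemma 3 with $a=a^{(p)}$. Put $\theta_i=(N_i/C_i)^{p-1}$ and $\kappa_k=\min_{u\in F_k}\langle\theta,u\rangle$. Since $p\theta$ is the gradient of $\Phi_p$ at $N$, the point $N$ minimizes $\langle\theta,\cdot\rangle$ on $\Delta$. Hence
$$\sum_k\kappa_k=\langle\theta,N\rangle=\Phi_p(N),$$
and $\langle\theta,u\rangle=\kappa_k$ whenever $\pi_k(u)>0$. This applies in particular to every $u\in U_k(y)$.

If $N_i=0$, then $\bar N_i(y)=0$. Otherwise, we use $N_i\ge\sum_k\sum_{u\in U_k(y)}\pi_k(u)u_i$ and Hölder's inequality to obtain
$$\frac{\bar N_i(y)^p}{N_i^{p-1}}\le\sum_k\sum_{u\in U_k(y)}u_i\,m_k^{-p}\,\pi_k(u)^{1-p}.$$
Multiplying by $\theta_i$ and summing over $i$ gives
$$\Phi_p(\bar N(y))\le\sum_k\kappa_k\,m_k^{-p}\sum_{u\in U_k(y)}\pi_k(u)^{1-p}.$$
The inner sum is a symmetric, convex and nonincreasing function of $(\pi_k(u))_{u\in U_k(y)}$. By Lemma 3 and (1), it is at most $\sum_{j\le m_k}a_j^{1-p}=G_p(d)m_k^p$. This proves the bound.

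Propositions 1 and 2 show that the constants are optimal. ∎

## 5 An algorithm for hypersimplex instances

A hypersimplex customer may have $\binom d{R_k}$ consumption vectors, so Theorem 1 is not sharp for her. We now obtain the same constants in terms of the number of slots. We write $N(S)=\sum_{i\in S}N_i$.

### 5.1 Ranking the cells

Let $N\in\Delta$, and let $\mu\in\mathbb R^n$ be such that $N$ minimizes $\langle\mu,\cdot\rangle$ on $\Delta$. The choice $\mu=0$ is always allowed. Take $y^0$ and $(x_k)$ as in Lemma 1, and put $y^1=y^0-\delta\mu$ for a small $\delta>0$. Each $x_k$ minimizes $\langle\mu,\cdot\rangle$ on $\operatorname{conv}F_k$. By Lemma 1, $x_k\in\operatorname{conv}U_k(y^1)$, and $\langle\mu,\cdot\rangle$ is constant on $U_k(y^1)$.

The responses in $U_k(y^1)$ consist of some forced cells, possibly together with any $r$ cells of a tied set $A$, where $0<r<|A|$. Exchanging two cells of $A$ shows that $\mu$ is constant on $A$. We call $(A,r)$ a *block*, and we regard each forced cell $i$ of each customer as a block $(\{i\},1)$.

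We obtain blocks $(A_b,r_b)$ and a decomposition $N=\sum_bx_b$, in which $x_b\in[0,1]^{A_b}$ has sum $r_b$. Every block lies in one level set of $\mu$. Under a small perturbation $y^1+\delta'z$, block $b$ selects $r_b$ cells of $A_b$ with the largest values of $z$, uniformly among ties.

Fix a weight sequence $a$, and put $h(m)=a_1+\dots+a_m$, with $h(0)=0$.

**Algorithm 1.** For each level set $E$ of $\mu$, using only the blocks contained in $E$, start with $E'=E$ and repeat the following steps while $E'\ne\emptyset$.

1. Compute the remaining requests $r_b'=(r_b-|A_b\setminus E'|)_+$.
2. Find the largest minimizer $S\subset E'$ of
$$f(S)=\sum_br_b'\,h(|A_b\cap S|)-N(S).$$
3. Set $z_i=|E'|$ for $i\in S$, and remove $S$ from $E'$.

Return $y=y^1+\delta'z$ for a small $\delta'>0$, shifted to be nonnegative.

The function $f$ is submodular, because $h$ is concave. Its largest minimizer therefore exists and can be found in polynomial time [4]. We have $x_b(E')\ge r_b'$ and $h\le1$, so $f(E')\le0=f(\emptyset)$. Hence $S$ is nonempty, and the algorithm terminates.

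For rational data, $y^0$ is a dual solution of a transportation problem, and $\delta,\delta'$ can be taken of polynomial size. The whole construction then runs in polynomial time.

**Lemma 4.** Let $y$ be the output of Algorithm 1.

1. If $a=a^{(\infty)}$, then $\bar N(y)\le H_dN$.
2. If $\mu_i=N_i/C_i$ for all $i$, then every admissible $\psi$ satisfies
$$\Phi_\psi(\bar N(y))\le\sum_iN_i\max_{m\le d}g_m(\mu_i).$$

*Proof.* Write $\bar N=\bar N(y)$, and consider one iteration. Only the blocks with $r_b'\ge1$ and $m_b=|A_b\cap S|\ge1$ send traffic to $S$, and we restrict all sums to them. Such a block sends $q_b=\min(1,r_b'/m_b)$ to each cell of $A_b\cap S$.

For $S'\subset S$, put $m_b'=|A_b\cap S'|$. The inequality $f(S)\le f(S\setminus S')$ reads
$$N(S')\ge\sum_br_b'\sum_{j=m_b-m_b'+1}^{m_b}a_j.\tag{5}$$
For $S'=\{i\}$ and $a=a^{(\infty)}$, this gives $N_i\ge\sum_{b:\,i\in A_b}r_b'/(m_bH_d)\ge\bar N_i/H_d$. The first assertion follows.

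For the second, let $t$ be the value of $\mu$ on $E$. If $t=0$, then $N(E)=0$ and $E$ contains no block. So assume that $t>0$. Given $\tau\ge0$, apply (5) to $S'=\{i\in S:\bar N_i>\tau N_i\}$. Since $\bar N(S')=\sum_bq_bm_b'$, we get
$$\sum_{i\in S}(\bar N_i-\tau N_i)_+\le\sum_b\sum_{j=1}^{m_b}(q_b-\tau r_b'a_j)_+.\tag{6}$$

The function $\phi(s)=s\psi(ts)$ is convex, nondecreasing and zero at the origin. On any finite subset of $\mathbb R_+$, it agrees with a nonnegative combination of functions $(s-\tau)_+$ with $\tau\ge0$. Thus (6) implies
$$\sum_{i\in S}\bar N_i\,\psi\Big(\frac{\bar N_i}{C_i}\Big)=\sum_{i\in S}N_i\,\phi\Big(\frac{\bar N_i}{N_i}\Big)\le\sum_b\sum_{j=1}^{m_b}r_b'a_j\,\phi\Big(\frac{q_b}{r_b'a_j}\Big)=\sum_bq_b\sum_{j=1}^{m_b}\psi\Big(\frac t{M_ba_j}\Big),$$
where $M_b=\max(m_b,r_b')\le d$.

The terms $\psi(t/(M_ba_j))$ are nondecreasing in $j$. Their average over $j\le m_b$ is therefore at most their average over $j\le M_b$, which is $g_{M_b}(t)$. So the cost of $S$ is at most $\bar N(S)\max_mg_m(t)$. We conclude by summing over the iterations and the level sets, using $\bar N(E)=N(E)$. ∎

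### 5.2 The exact loss

Let $N^*$ minimize $\Phi_2$ on $\Delta$, and put $\mu_i=N_i^*/C_i$. Then $N^*$ minimizes $\langle\mu,\cdot\rangle$ on $\Delta$. It also minimizes every admissible $\Phi_\psi$, a property going back to Fujishige [3].

Indeed, in any decomposition of $N^*$, each customer fills her cells by increasing $\mu_i$. So $N^*$ minimizes $\langle\theta,\cdot\rangle$ whenever $\theta_i$ is a nondecreasing function of $\mu_i$. Taking the right derivative of $t\psi(t)$ for this function makes $\theta$ a subgradient of $\Phi_\psi$ at $N^*$.

We put
$$\lambda_d=2G_2(d)=\sum_{j=1}^d\frac1{j-1/2}=2H_{2d}-H_d<H_d+2\ln2 .$$

**Theorem 2.** Consider a hypersimplex instance of width $d$.

1. For every $N\in\Delta$, there is $y\ge0$ such that $\bar N(y)\le H_dN$.
2. For every $1<p<\infty$, there is $y\ge0$ such that $\Phi_p(\bar N(y))\le G_p(d)\min_\Delta\Phi_p$.
3. There is a single $y\ge0$ such that every convex nondecreasing $\psi:\mathbb R_+\to\mathbb R_+$ satisfies
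$$\Phi_\psi(\bar N(y))\le\sum_iN_i^*\int_0^1\psi(\lambda_d\,\mu_i\,s)\,ds .$$

None of the constants $H_d$, $G_p(d)$ and $\lambda_d$ can be decreased. For rational data, the discounts in assertions 1 and 3 can be computed in polynomial time.

*Proof.* The first assertion is Lemma 4 with $\mu=0$. For the second, apply Lemma 4 to $N^*$ with $a=a^{(p)}$, and use (1).

For the third, take $a=a^{(2)}$, so that $1/a_j=\lambda_d(j-\frac12)$. By (2), $g_m(t)$ is the midpoint approximation of $\int_0^1\psi(\lambda_dts)\,ds$ with $m$ intervals. By convexity, it is at most this integral. The vector $N^*$ solves a convex quadratic program, so it can be computed in polynomial time [8].

Propositions 1 and 2 show that $H_d$ and $G_p(d)$ are optimal. For $\psi(t)=t$, assertion 3 reduces to assertion 2 with $p=2$, so $\lambda_d$ is optimal too. ∎

Assertion 3 says that each request fares as if the optimal load of its cell were multiplied by a uniform random variable on $[0,\lambda_d]$. By (3), this is nearly exact for each individual satisfaction function: in the worst case, the interval must extend at least to $H_d$.

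### 5.3 An extension to nonlinear preferences

Suppose now that each $v_k$ is $M$-concave on $F_k$, that is, a valuated matroid. We use only the fact that every $U_k(y)$ is then the family of bases of a matroid [10, Ch. 6].

**Lemma 5.** Let $M$ be a matroid of rank $r$ on $\{e_1,\dots,e_m\}$. Let $\omega_j$ be the probability that $e_j$ belongs to a uniformly random basis of $M|\{e_1,\dots,e_j\}$. Then $\sum_j\omega_j\le rH_m$.

*Proof.* The case $r=0$ is trivial. If $r=1$, the nonzero terms are $1,\frac12,\frac13,\dots$ So assume that $r\ge2$, and let $\nu_j$ be the number of bases of the $j$-th restriction, with $\nu_0=1$.

The rank increases at exactly $r$ indices, and there $\omega_j=1$ and $\nu_j=\nu_{j-1}$. At the other indices,
$$\omega_j=1-\nu_{j-1}/\nu_j\le\ln(\nu_j/\nu_{j-1}).$$
If $\nu_m=1$, the sum equals $r$. Otherwise, at the first index with $\nu_j\ge2$, the last inequality has a slack of at least $\ln2-\frac12$. As $\nu_m\le m^r/r!$, we obtain
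$$\sum_j\omega_j\le r\ln m+r+\tfrac12-\ln(2\,r!).$$
The quantity $r+\frac12-\ln(2\,r!)$ is less than $1.12$ at $r=2$, and decreases afterwards. Since $H_m>\ln m+0.57$, the result follows. ∎

**Theorem 3.** Suppose that every $v_k$ is $M$-concave and that the vectors of each $F_k$ involve at most $d$ cells in total. For every $N\in\Delta$, there is $y\ge0$ such that $\bar N(y)\le H_dN$.

*Proof.* Take $y^0$ and $(x_k)$ as in Lemma 1, and let $M_k$ be the matroid with bases $U_k(y^0)$. It has at most $d$ elements besides loops. We choose the level sets of a perturbation $z$ from the highest to the lowest.

Let $E'$ be the set of cells not yet ranked, and let $M_k'$ be obtained from $M_k$ by contracting the other cells. The rank of $M_k'$ is at most $x_k(E')$. Suppose that $S\subset E'$ is the next level set. By the greedy description of optimal bases, the response of customer $k$ on $S$ is a uniformly random basis of $M_k'|S$.

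It suffices to find a nonempty $S$ for which this puts a mean load of at most $H_dN_i$ on each $i\in S$. If there were none, we could start from $S=E'$ and remove an overloaded cell at each step until $S$ is empty. Summing the loads at the times of removal and applying Lemma 5 would give
$$H_dN(E')<H_d\sum_k\operatorname{rank}M_k'\le H_dN(E'),$$
a contradiction. ∎

## 6 The complexity of the bilevel problem

Every $\bar N(y)$ lies in $\Delta$, and $\Phi_\infty$ can be minimized on $\Delta$ by linear programming. Theorem 1 therefore gives a polynomial time $H_d$-approximation for Problem 2 with $\Phi=\Phi_\infty$. One might hope to do better on instances that admit better discounts. For menu instances, the next theorem rules this out, unless P = NP. The number of time slots is not bounded in this section.

**Theorem 4.** Fix $d\ge2$ and $\varepsilon>0$. For menu instances of width $d$, with zero utilities and $R_k\le2$, it is NP-hard to distinguish between
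$$\min_y\Phi_\infty(\bar N(y))\le1+\varepsilon\qquad\text{and}\qquad\min_y\Phi_\infty(\bar N(y))\ge H_d .$$

*Proof.* We reduce from Betweenness, which is NP-complete [11]. We are given a set $V$ and triples $(\alpha,\beta,\gamma)$ of distinct elements. The question is whether some linear order of $V$ places $\beta$ between $\alpha$ and $\gamma$ for every triple.

With each triple, associate the two clauses
$$(y_\beta>y_\alpha\ \text{ or }\ y_\beta>y_\gamma),\qquad(y_\alpha>y_\beta\ \text{ or }\ y_\gamma>y_\beta).$$
Together, they say that $y_\beta$ lies strictly between $y_\alpha$ and $y_\gamma$. So the instance is positive if and only if some $y\in\mathbb R^V$ satisfies all the clauses.

*Construction.* Each element of $V$ becomes a cell, whose capacity is the total number of customers. Let $W=\lceil1/\varepsilon\rceil$ and $\Lambda=4d(d-1)W+2(d-1)$.

For each clause $(y_{u_1}>y_{v_1}\text{ or }y_{u_2}>y_{v_2})$, create a *line* of new cells $1,\dots,\Lambda$, each of capacity $W$. The first $d-1$ cells form end 1, the last $d-1$ form end 2, and the others are *middle* cells. We add two types of customers.

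- For each window of $d$ consecutive cells of the line, $W$ customers make one request, in any cell of the window.
- For each cell $q$ of end $\ell\in\{1,2\}$, there are $2dW$ *link* customers. Each is given her own middle cell $c$, and chooses between the pairs of cells $\{q,v_\ell\}$ and $\{c,u_\ell\}$.

There are $4d(d-1)W$ link customers and as many middle cells. The construction has polynomial size.

*Positive instances.* Let $y_v\in\{1,\dots,|V|\}$ be the position of $v$ in a valid order. Consider a line, and assume by symmetry that $y_{u_1}\ge y_{v_1}+1$. Give cell $i$ the discount $-i/\Lambda$, further decreased by $|V|$ if $i$ is in end 2.

The discounts decrease strictly along the line, so each window sends its customers to its first cell. A link customer of end 1 strictly prefers $\{c,u_1\}$, since $y_q-y_c<1$. A link customer of end 2 strictly prefers $\{c,u_2\}$, since $y_c-y_q>|V|$. Every cell of the line thus has load at most $W+1$, and $\Phi_\infty(\bar N(y))\le1+\varepsilon$.

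*Negative instances.* Given any $y$, some clause is violated. Let $i$ be the first cell of its line at which the discount is largest on that line.

Suppose that $i$ is a middle cell. For each $j\in[d]$, consider the window ending at $i+j-1$. Its customers have at most $j$ optimal responses, and $i$ is one of them. Hence $\bar N_i(y)\ge WH_d$.

Suppose instead that $i$ belongs to end $\ell$. Then $y_i\ge y_c$ for every middle cell $c$, and $y_{v_\ell}\ge y_{u_\ell}$. Each link customer of $i$ chooses $\{i,v_\ell\}$ with probability at least $\frac12$. Hence $\bar N_i(y)\ge dW\ge WH_d$. ∎

The link customers request pairs of cells, so they are not hypersimplex customers. For hypersimplex instances, we prove only that exact optimization is hard. This suffices to show that the polynomial solvability established in [1] is lost, unless P = NP.

**Proposition 3.** Minimizing $\Phi_2(\bar N(y))$ is NP-hard for hypersimplex instances of width 2 with $R_k=1$ and $\rho_k=0$.

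*Proof.* We reduce from Vertex Cover. Let $(V,\mathcal E)$ be a graph whose minimum vertex cover has size $\tau$, and put $W=|V|+|\mathcal E|^2$. For each vertex $v$, create a cell $v$ of capacity $3W$ and a cell $v'$ of capacity $W$. Add $4W$ customers with cells $\{v,v'\}$, and one customer with the single cell $v$. For each edge $uv$, add one customer with cells $\{u',v'\}$.

Let $t_v$ be the mean number of edge customers in $v'$. Put $c=(16W+4)/3$ and $\eta_v=(\frac13+t_v^2)/W$, so that $0\le\sum_v\eta_v\le1$. The total cost of the cells $v$ and $v'$ is

- $c+4t_v+\eta_v$ if $y_v=y_{v'}$;
- $c+\frac43+\eta_v$ if $y_v>y_{v'}$;
- at least $16W\ge c+\frac43$ if $y_v<y_{v'}$.

Let $X=\{v:y_v\ne y_{v'}\}$. Each edge not covered by $X$ contributes one to $\sum_{v\notin X}t_v$. The cost is therefore at least $c|V|+\frac43\tau$.

Conversely, set $(y_v,y_{v'})=(2,1)$ on a minimum cover and $(0,0)$ elsewhere. Then $t_v=0$ outside the cover, and the cost is at most $c|V|+\frac43\tau+1$. The optimal value thus determines $\tau$. ∎

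## 7 Conclusion

When indifferent customers choose uniformly at random, the decomposition theorem of [1] holds for the mean traffic up to a factor $H_d$, and no smaller factor is possible. The exact factor for the cost of degree $p$ is $G_p(d)$. Both constants depend only on the number of alternatives open to one customer. For menu instances, $H_d$ is also the best polynomial time approximation ratio for the peak load, unless P = NP.

Two questions remain open. Our lower bound for $\Phi_p$ uses unequal capacities, and we do not know the exact loss for identical cells. We also do not know the best approximation ratio for Problem 2 on hypersimplex instances.
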